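\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SNR}{SNR}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Filter}{Filter}
\DeclareMathOperator{\Prune}{Prune}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Robust Subspace Recovery between $\ell_0$ and $\ell_2$:\\ A Computational Phase Transition at $p=1$}
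\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the spread of the inliers controls robust subspace recovery (RSR) with adversarial outliers. Maunu and Lerman use an $\ell_0$ statistic of the inliers to show that this problem is well-defined, and an $\ell_2$ statistic to show that it can be solved efficiently. These are the endpoints of a family $\cP_p$, $0\le p\le 2$, and for every $p$, fewer than $\cP_p$ outliers leave the subspace identifiable. We ask for which $p$ an efficient algorithm can tolerate that many outliers. The answer is exactly $p\ge1$, unless NP has randomized quasi-polynomial time algorithms. We first show that recovery from $N$ points is hard with only $N^{o(1)}$ outliers, even when $\cP_p\ge N^{1-p-o(1)}$ for all $p<1$. We then give a deterministic algorithm that solves every well-defined instance with at most $C\cP_1$ outliers in time $N^{O(C^2)}$. It therefore passes the breakdown point of least absolute deviations by any constant factor in polynomial time. Together, these results determine the exponent of the computational threshold for every $p\in(0,2]$.
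\end{abstract}

\section{Introduction}

In this paper, we ask how much of the information carried by the inliers can be used efficiently in robust subspace recovery (RSR). A dataset $\cX\subset\R^D$ consists of $\Nin$ inliers $\cX_{\mathrm{in}}$, which span an unknown $d$-subspace $L_*$, and $\Nout$ outliers, which an adversary places anywhere off $L_*$. The task is to find $L_*$ exactly. The ratio $\Nin/\Nout$ is called the signal-to-noise ratio (SNR).

Any guarantee for this problem needs the inliers to permeate $L_*$. Maunu and Lerman~\cite{ML} quantify this in two ways. Their Lemma~2 shows that $L_*$ is identifiable if, for every direction $v\in L_*$, the inliers that are not orthogonal to $v$ outnumber the outliers. Their efficient method, spherical geodesic gradient descent (SGGD), instead needs the $d$th eigenvalue of the second moment matrix of the spherized inliers to exceed a multiple of $\Nout$. Writing $\widetilde x=x/\|x\|$, these two statistics are the cases $p=0$ and $p=2$ of
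\begin{equation}\label{eq:perm}
\cP_p=\min_{v\in L_*,\ \|v\|=1}\ \sum_{x\in\cX_{\mathrm{in}}}|\ip{v}{\widetilde x}|^p,
\qquad 0\le p\le 2,
\end{equation}
where $0^0=0$. We call $\cP_p$ the \emph{$\ell_p$ permeance} and set $\pi_p=\cP_p/\Nin$.

The permeance is nonincreasing in $p$, so the condition $\Nout<\cP_p$ covers more datasets as $p$ decreases. It always suffices for identifiability. \emph{For which $p$ can an efficient algorithm tolerate $\cP_p$ adversarial outliers, and how many can it tolerate for the other values of $p$?}

We show that, as a function of $\pi_p$, the information-theoretic SNR threshold is $1/\pi_p$, while the computational threshold is
\begin{equation}\label{eq:answer}
\pi_p^{-\max(1,\,1/p)},\qquad 0<p\le2,
\end{equation}
up to an arbitrarily small change in the exponent. The two thresholds agree for $p\ge1$, and they are polynomially far apart for every $p<1$. It is familiar that $\ell_p$ penalties stop being convex below $p=1$. Here the same exponent is a boundary for all efficient algorithms.

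Section~\ref{subsec:background} gives the definitions behind these statements, Section~\ref{subsec:contrib} lists the results, and Section~\ref{subsec:notation} fixes notation.

\subsection{Necessary Background}\label{subsec:background}

We work with $N=\Nin+\Nout$ nonzero points and no noise. Let $G(D,d)$ be the set of $d$-subspaces of $\R^D$, where $1\le d<D$. Following~\cite{ML}, the problem is \emph{well-defined} if $L_*$ is the only member of $G(D,d)$ that contains the largest number of data points. For $0\le p\le1$, the \emph{spherical $\ell_p$ estimator} minimizes
\[
F_p(L)=\sum_{x\in\cX}\|Q_L\widetilde x\|^p
\]
over $G(D,d)$, where $Q_L$ is the orthogonal projection onto $L^\perp$. For $p=0$ it counts the points off $L$. For $p=1$ it is the least absolute deviations estimator that SGGD tries to compute.

Algorithms receive $d$ and rational data points. We write RQP for the class of languages with randomized algorithms of one-sided error and running time $2^{(\log n)^{O(1)}}$. Our only complexity assumption is $\mathrm{NP}\not\subseteq\mathrm{RQP}$.

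\subsection{Contributions of This Work}\label{subsec:contrib}

\begin{enumerate}
\item We prove that recovery is hard with $N^{o(1)}$ outliers, on instances where $\cP_p\ge N^{\max(1-p,0)-o(1)}$ for all $p$ at once (Theorem~\ref{thm:hard}). For each fixed $p<1$, the spherical $\ell_p$ estimator is exact on these instances with a polynomial margin.
\item We give a deterministic algorithm that tolerates $C\cP_1$ outliers in time $N^{O(C^2)}$ on well-defined instances, for any $C\ge1$ and any codimension (Theorem~\ref{thm:alg}). It uses no distributional, general position or condition number assumption. It also shows that a dataset has at most $N^{O(C^2)}$ subspaces that meet this outlier bound.
\item We combine the two results to obtain the threshold~\eqref{eq:answer} (Corollary~\ref{cor:main}).
\end{enumerate}

Section~\ref{sec:review} reviews earlier work. Sections~\ref{sec:info} and~\ref{sec:hard} treat the information-theoretic and computational-hardness thresholds. Section~\ref{sec:alg} presents the algorithm and can be read independently. Section~\ref{sec:compare} compares the guarantees, and Section~\ref{sec:conclusion} concludes.

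\subsection{Notation}\label{subsec:notation}

The Euclidean and spectral norms are written $\|\cdot\|$, and $P_L=I-Q_L$. For a vector $g$, $\sigma_K(g)$ is the $\ell_1$ norm that remains after its $K$ entries of largest magnitude are deleted. If $\nu$ is a real function on a finite set and $h$ is a map on that set, the pushforward is $(h\nu)(c)=\sum_{h(z)=c}\nu(z)$. Note that $\|h\nu\|_1\le\|\nu\|_1$. The unit mass at $z$ is $\delta_z$. Logarithms are to base 2.

\section{Review of Related Work}\label{sec:review}

Outlier Pursuit~\cite{XCS} and the thresholding method of~\cite{CJN} tolerate adversarial outliers at an SNR of order $d$ times a power of the inlier incoherence. SGGD~\cite{ML}, which builds on~\cite{MZL}, needs $\SNR>\sqrt3\,d\kappa_d$. Here $\kappa_d$ is the spherical condition number, and $d\kappa_d\ge1/\pi_2$. For general position inliers, RANSAC takes about $(1+1/\SNR)^d$ iterations~\cite{ML}. A noise-tolerant variant, still exponential in $d$, is given in~\cite{CMF}. Much smaller SNR is possible when the outliers are restricted~\cite{HM,LZ26} or the inliers follow special distributions, such as Gaussians~\cite{BK,RY}. We make neither kind of assumption.

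The statistic $\cP_1$ is the spherized permeance statistic of~\cite{LMTZ}, and $\ell_p$ subspace estimators were studied in~\cite{LZ14}. Linear programs have been used to find normal vectors and sparse vectors in~\cite{SWW,DH,TV}. Our pruning step, which thresholds $\ell_1$ sensitivities, is of this kind, and Lemma~\ref{lem:flat} is a form of the lower bound on total sensitivity in~\cite{WY}. The new step is to shift these programs by a short combination of guessed outliers. We construct that combination by mixing Maurey's approximation~\cite{Pisier} with rounding in the style of Beck and Fiala~\cite{BF}.

Hardness of RSR was first studied in~\cite{Khachiyan,HM}, without any promise of permeance. When $D=d+1$, the problem is to find the sparsest vector in a real subspace. This is hard to approximate within any constant~\cite{BGLR}, and Hair and Sahai~\cite{HS} recently proved NP-hardness within $N^{1-\epsilon}$ over every field. Related results concern unique decoding of binary codes~\cite{KL} and the $\ell_2/\ell_1$ ratio on a subspace~\cite{Bhatt}.

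The closest of these to our work is~\cite{HS}. Its theorem bounds the number of nonzero entries of vectors that come from unsatisfiable formulas. A lower bound on $\cP_p$ needs two further properties. It must hold in the satisfiable case, for all directions other than the planted one, and it must control the magnitudes of the entries. We obtain both, at the price of a quasi-polynomial reduction. Signed tables with consistent projections, and their recursive use, are due to~\cite{DKRS}. Combining them with the expanders of Kalev and Ta-Shma~\cite{KT}, and following labels through a grid of tables, appears in~\cite{HS}. The fact that lossless expanders preserve $\ell_1$ norms of sparse vectors is from~\cite{BGIKS}. Our main addition is the stable gluing statement in Lemma~\ref{lem:glue}.

\section{Information-Theoretic Thresholds for $\ell_p$ Permeance}\label{sec:info}

We begin with an elementary observation, which identifies $\cP_p$ as a breakdown point.

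\begin{proposition}\label{prop:break}
Fix the inliers, an integer $\Nout$, and $0\le p\le1$. Then $L_*$ is the unique minimizer of $F_p$ for every choice of $\Nout$ outliers if and only if $\Nout<\cP_p$.
\end{proposition}

\begin{proof}
Let $L\ne L_*$ and $s=\|P_L-P_{L_*}\|=\|Q_LP_{L_*}\|>0$. If $v\in L_*$ is a top right singular vector of $Q_LP_{L_*}$, then $\|Q_L\widetilde x\|\ge s|\ip v{\widetilde x}|$ for every inlier. The term of each outlier in $F_p$ differs by at most $s^p$ between $L$ and $L_*$. Hence $F_p(L)-F_p(L_*)\ge(\cP_p-\Nout)s^p$.

Conversely, let $v$ attain~\eqref{eq:perm} and put all outliers at a unit vector $u\perp L_*$. For $L=(L_*\cap v^\perp)+\Sp(u)$, we have $F_p(L)=\cP_p$, while $F_p(L_*)=\Nout$.
\end{proof}

Since $\cP_p\le\cP_0$, the problem is well-defined whenever $\SNR>1/\pi_p$ for some $p\in[0,2]$. This cannot be improved. In Example~1 of~\cite{ML}, the inliers are divided equally among $d$ coordinate vectors. There $\pi_p=1/d$ for all $p\in[0,2]$, and the problem can be ill-defined at $\SNR=d$.

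\section{Computational Hardness below $p=1$}\label{sec:hard}

This section proves the following theorem.

\begin{theorem}[Hardness of recovery]\label{thm:hard}
Fix $0<\gamma<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, no randomized quasi-polynomial time algorithm recovers $L_*$, with probability at least $2/3$, from every dataset with $D=d+1$ that satisfies
\begin{equation}\label{eq:hard}
\Nout\le N^{\gamma}\qquad\text{and}\qquad \cP_p\ge N^{\max(1-p,\,0)-\gamma}\quad\text{for all }p\in[0,2].
\end{equation}
\end{theorem}

These instances are well-defined because $\Nout<\cP_0$. We will build a real subspace that contains one very sparse vector, such that every nearly sparse vector in the subspace is close to a multiple of it. Section~\ref{subsec:networks} describes the subspace by networks of tables. Sections~\ref{subsec:hash}--\ref{subsec:split} show how to shrink the tables, and Section~\ref{subsec:data} produces the dataset.

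\subsection{Networks of Tables}\label{subsec:networks}

Let $n$ be large and $\tau=\lceil\log n\rceil$. Fix a prime $q\in[2^{\tau^2},2^{\tau^2+1}]$, write $\F=\F_q$, and set
\begin{equation}\label{eq:params}
s=\tau^5,\qquad t=7\tau^2,\qquad \epsilon=\frac1{128t^3},\qquad
K_0=\Big\lfloor\frac1q\Big(\frac{\epsilon q}{2ns}\Big)^{s}\Big\rfloor=q^s\,2^{-O(\tau^6)}.
\end{equation}

We reduce from the following problem. We are given linear equations over $\F$ in $n$ variables that have exactly one solution $\xi^*$ in $\{0,1\}^n$, and we must find it. A Boolean circuit can be written as such a system without changing its number of solutions: a NOT gate is $z=1-x$, and an AND gate is $x+y=2z+u$ with a new variable $u$. By the isolation theorem of Valiant and Vazirani~\cite{VV}, a randomized quasi-polynomial time algorithm for this problem gives $\mathrm{NP}\subseteq\mathrm{RQP}$. We may assume that the left-hand sides of the equations are linearly independent.

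The \emph{listed forms} are the $n$ coordinate forms, with allowed values $0$ and $1$, and the left-hand sides of the equations, each with its right-hand side as the only allowed value. A \emph{view} is a subspace $U$ of linear forms on $\F^n$. It contains at most $2\dim U$ listed forms. A \emph{label} of $U$ is a linear functional on $U$ that gives an allowed value to each listed form in $U$. The set of labels is $\Lambda(U)$. Evaluation at $\xi^*$ is a label, which we call the \emph{true label}.

A \emph{network} is a directed graph without loops whose nodes carry views, with $W\subseteq U$ for each edge $U\to W$. Different nodes may carry the same view. Its \emph{size} is the number of nodes plus the number of edges, and its \emph{width} is the largest dimension of a view. A family of tables $g=(g_U)$ assigns a function $g_U:\Lambda(U)\to\R$ to every node. Its \emph{defect} is
\[
\Delta(g)=\sum_{U\to W}\|\mathrm{res}_{U,W}\,g_U-g_W\|_1,
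\]
where $\mathrm{res}_{U,W}$ restricts labels from $U$ to $W$. Let $f$ be the family with a unit mass at the true label of each node, so that $\Delta(f)=0$.

\begin{definition}[Rigid network]
A network is $(K,R)$-rigid if every family $g$ with at most $K$ nonzero entries in each table satisfies $\min_{\lambda\in\R}\|g-\lambda f\|_1\le R\,\Delta(g)$.
\end{definition}

Consider the network with a single node, which carries all linear forms. Its only label is the true one, so it is $(K,1)$-rigid for every $K$. Listing its labels amounts to solving the equations. We will reduce the width while keeping rigidity, until all labels can be listed by brute force.

\subsection{Hashing Sparse Tables}\label{subsec:hash}

We use the following slightly weakened form of the expansion theorem of Kalev and Ta-Shma~\cite{KT}. If $q$ is prime, $15\le s\le n'\le q$, and $\Omega\subset\F_q[T]$ is a set of polynomials of degree less than $n'$, then
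\begin{equation}\label{eq:KT}
\E_{y\in\F_q}\big|\{(P(y),P'(y),\dots,P^{(s-1)}(y)):P\in\Omega\}\big|
\ge\Big(1-\frac{n's\,(q|\Omega|)^{1/s}}{q}\Big)|\Omega|.
\end{equation}

Let $1\le r\le n$. Identify $\HH=\F^s$ and $\A=\F^r$ with the polynomials of degree less than $s$ and $r$. For a \emph{seed} $y\in\F$, define the linear map $M_y:\A\to\HH$ by $M_ya=T^sa\bmod(T-y)^s$. Note that $M_0=0$. The tuple in~\eqref{eq:KT} for $P=c+T^sa$ carries the same information as $c+M_ya$. Taking $n'=s+r\le2n$ gives
\begin{equation}\label{eq:onestep}
\E_y|\{c+M_ya:(c,a)\in\Omega\}|\ge(1-\epsilon)|\Omega|
\qquad\text{for }\Omega\subseteq\HH\times\A,\ |\Omega|\le K_0.
\end{equation}

Let $B$ be an index set with $|B|\le t$. For $J\subseteq B$ and $y\in\F^{B\setminus J}$, define
\[
h_{J,y}:\HH\times\A^B\to\HH\times\A^J,\qquad
h_{J,y}(c,a)=\Big(c+\sum_{j\in B\setminus J}M_{y_j}a_j,\ (a_j)_{j\in J}\Big).
\]
We say that this map \emph{absorbs} the indices in $B\setminus J$. Absorbing indices in stages gives the same map. The \emph{excess} $\ex(\nu,h)$ of a function $\nu$ is the sum, over the fibers of $h$, of the $\ell_1$ norm minus the $\ell_\infty$ norm of $\nu$ on the fiber.

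\begin{lemma}\label{lem:hash}
Let $h$ absorb $k\le t$ indices with independent uniform seeds, and let $\nu$ have support $\Omega$ with $|\Omega|\le K_0$. Then
\[
\E|h(\Omega)|\ge(1-k\epsilon)|\Omega|,\qquad
\E\ex(\nu,h)\le k\epsilon\|\nu\|_1,\qquad
\E\|h\nu\|_1\ge\tfrac12\|\nu\|_1.
\]
\end{lemma}

\begin{proof}
For the first bound, absorb one index at a time and apply~\eqref{eq:onestep} separately for each value of the remaining components. For the second, apply the first to the level sets in
\[
\ex(\nu,h)=\int_0^\infty\Big(\big|\{|\nu|>u\}\big|-\big|h(\{|\nu|>u\})\big|\Big)\,du.
\]
The third follows from $\|h\nu\|_1\ge\|\nu\|_1-2\ex(\nu,h)$.
\end{proof}

\subsection{Stable Gluing of Hashed Tables}

The next lemma says that sparse tables that are nearly consistent are nearly the hashes of a single sparse function. The error depends only on the inconsistency, and not on the magnitudes of the entries.

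\begin{lemma}\label{lem:glue}
Let $K\ge1$ and $5K\le K_0$. For each $J\subseteq B$ with $|J|\le3$ and each $y\in\F^{B\setminus J}$, let $g_{J,y}$ be a function on $\HH\times\A^J$ with at most $K$ nonzero entries. Suppose that, whenever $J'\subsetneq J$ and $y'$ extends $y$, absorbing $J\setminus J'$ with the seeds in $y'$ takes $g_{J,y}$ to within $\eta$ of $g_{J',y'}$ in $\ell_1$. Then some function $\mu$ on $\HH\times\A^B$, with at most $4K$ nonzero entries, satisfies
\[
\|g_{J,y}-h_{J,y}\mu\|_1\le132\,t^3q^t\eta\qquad\text{for all }J,y.
\]
\end{lemma}

\begin{proof}
Below, $y$ is uniform in $\F^B$, and a subscript $(J,y)$ ignores the seeds in $J$. Write $h_y=h_{\emptyset,y}$ and $g_y=g_{\emptyset,y}$.

\emph{Choice of $\mu$.} Start with $\Omega=\emptyset$. While some $z\notin\Omega$ satisfies
\[
\Pr_y\big[h_y(z)\in\supp g_y\cup h_y(\Omega)\big]\ge1/2,
\]
add it to $\Omega$. Each addition raises $\E|\supp g_y\cup h_y(\Omega)|$ by at most $1/2$. As long as $|\Omega|\le K_0$, Lemma~\ref{lem:hash} gives $\frac34|\Omega|\le K+\frac12|\Omega|$. The process therefore stops with $|\Omega|\le4K$.

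Let $\mu$ minimize $\omega=\E\|g_y-h_y\mu\|_1$ among functions supported on $\Omega$. The residuals $g'_{J,y}=g_{J,y}-h_{J,y}\mu$ have at most $5K$ nonzero entries and obey the same consistency bounds. For every $z$,
\begin{equation}\label{eq:median}
\Pr_y[g'_y(h_y(z))>0]\le1/2\qquad\text{and}\qquad\Pr_y[g'_y(h_y(z))<0]\le1/2.
\end{equation}
Otherwise, $z\in\Omega$ by the stopping rule, and a small change of $\mu(z)$ would decrease $\omega$. Lemma~\ref{lem:hash} also gives
\begin{equation}\label{eq:avg}
\E\|g'_{J,y}\|_1\le2(\omega+\eta).
\end{equation}
There are at most $q^t$ seed vectors, so it suffices to prove $\omega\le65t^3\eta$.

\emph{Local errors.} Fix $y$ and $c\in\HH$. For $|J|\le2$, define a function on $\A^J$ by
\[
\nu_J(a)=g'_{J,y}\Big(c-\sum_{j\in J}M_{y_j}a_j,\ a\Big).
\]
In particular, $\nu_\emptyset=g'_y(c)$ is a number. Let $e(y,c)$ be the sum of all the quantities $\|\nu_J\|_1-\|\nu_J\|_\infty$ and of all the $\ell_1$ distances between $\nu_{J'}$ and the marginal of $\nu_J$ on $\A^{J'}$, for $J'\subsetneq J$. There are at most $t^2$ nonempty sets $J$ and $2t^2$ pairs $(J',J)$. By Lemma~\ref{lem:hash} and~\eqref{eq:avg},
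\begin{equation}\label{eq:local}
\E\sum_ce(y,c)\le4\epsilon t^2(\omega+\eta)+2t^2\eta.
\end{equation}

\emph{Two decodings.} Ties below are broken by a fixed order on $\A$. Let $\hat a_j$ maximize $|\nu_{\{j\}}|$, and let $z(y,c)$ be the point of $h_y^{-1}(c)$ whose $\A^B$ component is $\hat a$. Put
\[
\mu_y=\sum_cg'_y(c)\,\delta_{z(y,c)}.
\]
The value $\mu_y(z)$ is either $0$ or $g'_y(h_y(z))$. By~\eqref{eq:median}, zero is a median of $\mu_y(z)$ for each $z$. Thus, for independent $y$ and $y'$,
\begin{equation}\label{eq:lower}
\E\|\mu_y-\mu_{y'}\|_1\ge\E\|\mu_y\|_1=\omega.
\end{equation}

The second decoding is made for a fixed $j\in B$. Given $(c',a_j)\in\HH\times\A$, choose $a_l$ for each $l\ne j$ to maximize $|g'_{\{j,l\},y}(c'-M_{y_l}a_l,a_j,a_l)|$. Place the mass $g'_{\{j\},y}(c',a_j)$ at the point $(c'-\sum_{l\ne j}M_{y_l}a_l,\ a)$. Call the sum of these masses $\mu^j_y$. It does not depend on $y_j$.

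We claim that $\mu_y$ and $\mu_y^j$ differ by at most $8e$ in $\ell_1$ on the fiber $h_y^{-1}(c)$, where $e=e(y,c)$. On this fiber, $\mu_y$ has the single mass $\nu_\emptyset$, and the masses of $\mu^j_y$ are the values of $\nu_{\{j\}}$. If $|\nu_\emptyset|\le3e$, then $\|\nu_{\{j\}}\|_1\le5e$, and the claim follows.

Suppose instead that $|\nu_\emptyset|>3e$. For $l\ne j$, let $(\alpha,\beta)$ maximize $|\nu_{\{j,l\}}|$. This maximum exceeds $2e$, and all other entries of $\nu_{\{j,l\}}$ have magnitude at most $e$. The function $\nu_{\{j\}}$ is within $e$ in $\ell_1$ of $\nu_{\{j,l\}}(\alpha,\beta)\delta_\alpha$, so $\alpha=\hat a_j$. In the same way, $\beta=\hat a_l$. The second decoding therefore puts the mass $\nu_{\{j\}}(\hat a_j)$ at $z(y,c)$. This mass is within $e$ of $\nu_\emptyset$, and the other masses have total magnitude at most $e$. This proves the claim.

\emph{Conclusion.} Pass from $y$ to $y'$ by changing one seed at a time. Each intermediate seed vector is uniform, and two that differ only at $j$ have the same $\mu^j$. The claim,~\eqref{eq:local} and~\eqref{eq:lower} give
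\[
\omega\le16t\big(4\epsilon t^2(\omega+\eta)+2t^2\eta\big)=\tfrac12(\omega+\eta)+32t^3\eta.
\]
Hence $\omega\le65t^3\eta$.
\end{proof}

\subsection{Reducing the Width of a Network}\label{subsec:split}

\begin{lemma}\label{lem:split}
Suppose that a network of size $S$ and width at most $\ell\le n$ is $(4K,R)$-rigid, where $R\ge1$ and $8K\le K_0$. Let $r=\lceil\ell/\tau\rceil$. In time $\mathrm{poly}(n,S,q^t)$, one can construct a network of size at most $Sq^{O(t)}$ and width at most $s+3r$ that is $(K,RS^2q^{O(t)})$-rigid. Its views span the same space as the old views, and restriction along each of its edges is at most $q^{3r}$-to-one.
\end{lemma}

\begin{proof}
\emph{Bags.} A \emph{block} is a list of $r$ linear forms. For each node $U$, pad a basis of $U$ with zero forms and split it into $\tau$ \emph{base blocks} $\phi_1,\dots,\phi_\tau$. Any block of forms in $U$ can be written as $\sum_i\Phi_i\phi_i$ with $r\times r$ matrices $\Phi_i$. We call the $\tau$ partial sums of this expression the \emph{chain} of the block.

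The \emph{bag} $B(U)$ consists of the base blocks of $U$ and the chains of $2\tau$ blocks that together contain all listed forms in $U$. For an edge $U\to W$, the bag $B(U,W)$ is the disjoint union of $B(U)$, $B(W)$, and the chains in $U$ of the base blocks of $W$. Every bag has at most $2(\tau+2\tau^2)+\tau^2\le t$ blocks.

For a bag $B$ and $J\subseteq B$, say that $a\in\A^B$ \emph{passes $J$} if $(a_j)_{j\in J}$ lists the values of some label of the span of the blocks in $J$. Call $a$ \emph{valid} if it passes every $J$ with $|J|\le3$. The valid points of $B(U)$, and those of $B(U,W)$, correspond bijectively to $\Lambda(U)$. Indeed, the base blocks define a functional on $U$. Each partial sum is determined by the previous one and one base block, and each base block of $W$ equals the end of its chain. All components therefore agree with this functional, which is a label because every listed form in $U$ occurs in a block. Conversely, every label gives a valid point. Under these bijections, projecting from $B(U,W)$ to $B(U)$ is the identity, and projecting to $B(W)$ is $\mathrm{res}_{U,W}$.

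\emph{The new network.} Let $B=(\phi_j)_{j\in B}$ be a bag. For each $J\subseteq B$ with $|J|\le3$ and each $y\in\F^{B\setminus J}$, create a node $(B,J,y)$. Its view is spanned by the at most $s+3r$ forms in
\[
\Big(\sum_{j\in B\setminus J}M_{y_j}\phi_j,\ (\phi_j)_{j\in J}\Big).
\]
We identify a label of this view with its list of values in $\HH\times\A^J$, and we extend tables by zero. Add an edge $(B,J,y)\to(B,J',y')$ whenever $J'\subsetneq J$ and $y'$ extends $y$. Restriction along this edge is absorption, which is at most $q^{3r}$-to-one. If $B'=B(U,W)$ and $B$ is $B(U)$ or $B(W)$, also join $(B',\emptyset,(y,0))$ to $(B,\emptyset,y)$ for every $y\in\F^B$. These two nodes carry the same forms because $M_0=0$. All the claims other than rigidity are now immediate.

\emph{Rigidity.} Write $X\lessapprox Y$ for $X\le q^{O(t)}Y$, and measure all distances in $\ell_1$. Let $g$ be a family on the new network with at most $K$ nonzero entries per table, and let $\eta=\Delta(g)$. For each bag, Lemma~\ref{lem:glue} gives a function $\mu_B$ with at most $4K$ nonzero entries such that
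\begin{equation}\label{eq:fit}
\|g_{B,J,y}-h_{J,y}\mu_B\|_1\lessapprox\eta\qquad\text{for all }J,y.
\end{equation}

Consider the part of $\mu_B$ on the points that fail a given $J$. The map $h_{J,y}$ keeps these points apart from the passing points, and $g_{B,J,y}$ vanishes on their images. By~\eqref{eq:fit} and Lemma~\ref{lem:hash}, this part has norm $\lessapprox\eta$. We delete all invalid points from $\mu_B$, and~\eqref{eq:fit} continues to hold.

Next, let $B'=B(U,W)$ and let $B$ be $B(U)$ or $B(W)$. Let $\nu$ be the difference between $\mu_B$ and the marginal of $\mu_{B'}$ on $\HH\times\A^B$. It has at most $8K$ nonzero entries. By~\eqref{eq:fit} and the edges that join the two bags, $\|h_{\emptyset,y}\nu\|_1\lessapprox\eta$ for all $y$. Lemma~\ref{lem:hash} then gives
\begin{equation}\label{eq:agree}
\|\nu\|_1\lessapprox\eta.
\end{equation}

For each $c\in\HH$, the slices $g^c_U=\mu_{B(U)}(c,\cdot)$ form a family on the old network with at most $4K$ nonzero entries per table. By~\eqref{eq:agree}, $\sum_c\Delta(g^c)\lessapprox S\eta$. Rigidity of the old network gives numbers $\lambda(c)$ such that
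\[
\sum_c\|g^c-\lambda(c)f\|_1\lessapprox RS\eta.
\]
Let $a_B^*$ list the values of the blocks of $B$ at $\xi^*$. Using~\eqref{eq:agree} again for the edge bags, we see that every $\mu_B$ is at distance $\lessapprox RS\eta$ from $\sum_c\lambda(c)\delta_{(c,a_B^*)}$.

Finally, the node $(B,\emptyset,0)$ carries the zero view, so its table is supported at $0\in\HH$. Since $h_{\emptyset,0}(c,a)=c$,~\eqref{eq:fit} yields $\sum_{c\ne0}|\lambda(c)|\lessapprox RS\eta$. Every $\mu_B$ is thus at distance $\lessapprox RS\eta$ from $\lambda(0)\delta_{(0,a_B^*)}$. By~\eqref{eq:fit}, every table of $g$ is at distance $\lessapprox RS\eta$ from $\lambda(0)$ times the unit mass at its true label. Summing over the nodes finishes the proof.
\end{proof}

\subsection{From Rigid Networks to Datasets}\label{subsec:data}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:split} $\tau$ times, starting from the one-node network. The width bounds are $\ell_0=n$ and $\ell_{i+1}=s+3\lceil\ell_i/\tau\rceil$. For large $n$, they stay at most $n$ and satisfy
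\[
\ell_i\le n(3/\tau)^i+\frac{s+3}{1-3/\tau}.
\]
In particular, the last two are $s+O(\tau^4)$, and the last block length is $r=O(\tau^4)$. Each step multiplies the size by $q^{O(t)}=2^{O(\tau^4)}$. The final network therefore has size $S$ and is $(K,R)$-rigid, where
\[
S=2^{O(\tau^5)},\qquad R=2^{O(\tau^6)},\qquad K=\big\lfloor K_0/(8\cdot4^\tau)\big\rfloor=q^s2^{-O(\tau^6)}.
\]
Its total number of labels is at most $Sq^{\ell_\tau}\le K\,2^{O(\tau^6)}$. Since $q^s=2^{\Theta(\tau^7)}$, we can list all labels and compute the real subspace $V=\{g:\Delta(g)=0\}$ in quasi-polynomial time. This subspace contains $f$. The views span all linear forms, so $\xi^*$ can be computed from the support of $f$. If $\dim V=1$, this solves the equations directly. We assume from now on that $D=\dim V\ge2$.

We record two estimates for $g\in V$. Let $g'$ be the restriction of $g$ to the complement of $\supp f$, and let $K'=K-S\ge K/2$. Keeping only the $K$ largest entries of $g$ gives a family with defect at most $S\sigma_K(g)$. Rigidity implies
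\begin{equation}\label{eq:l1}
\min_\lambda\|g-\lambda f\|_1\le(1+RS)\,\sigma_K(g)\le(1+RS)\,\sigma_{K'}(g').
\end{equation}
Next, the network is connected, since otherwise the restriction of $f$ to one component would violate rigidity. Across any edge, the entries of $g$ at the two true labels differ by at most $q^{3r}\|g'\|_\infty$. Hence
\begin{equation}\label{eq:l2}
\min_\lambda\|g-\lambda f\|\le(1+S^2q^{3r})\,\|g'\|.
\end{equation}

Let $G$ be a rational matrix whose columns form an orthogonal basis of $V$, with norms in $[1/2,1]$. The dataset consists of the nonzero rows $x_i$ of $G$. Let $Gw=f$ and $L_*=w^\perp$. The outliers are the rows in $\supp f$, so $\Nout\le S$.

Take a unit vector $v\in L_*$ and put $g=Gv$. Then $\|g-\lambda f\|\ge\frac12\|v-\lambda w\|\ge\frac12$ for all $\lambda$. Each row has norm at most one, so $|\ip v{\widetilde x_i}|\ge|g_i|$. By~\eqref{eq:l2},
\[
\cP_p\ge\cP_2\ge2^{-O(\tau^6)}\qquad(0\le p\le2).
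\]
By~\eqref{eq:l1}, $\sigma_{K'}(g')\ge2^{-O(\tau^6)}$. In particular, $N\ge\cP_0>K'$. For $0<p\le1$, every entry of $g'$ beyond the $K'$ largest has magnitude at most $(K')^{-1/p}\|g'\|_p$. This gives $\sigma_{K'}(g')\le(K')^{1-1/p}\|g'\|_p$, and therefore
\[
\cP_p\ge(K')^{1-p}\,2^{-O(\tau^6)}\qquad(0\le p\le1).
\]
The implied constants do not depend on $p$. Since $K/2\le N\le K2^{O(\tau^6)}$ and $\log K=\Theta(\tau^7)$, the dataset satisfies~\eqref{eq:hard} for large $n$.

An algorithm that finds $L_*$ reveals $\supp f$, and hence $\xi^*$. Its running time on this dataset is quasi-polynomial in $n$, so $\mathrm{NP}\subseteq\mathrm{RQP}$.
\end{proof}

\section{An Efficient Algorithm beyond the $\ell_1$ Breakdown Point}\label{sec:alg}

We now turn to the matching upper bound. For a nonzero subspace $L$ spanned by data points, let $\cP_1(L)$ be the statistic~\eqref{eq:perm} computed from the points of $\cX\cap L$ and the directions in $L$.

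\begin{theorem}[Recovery by zonotope filtering]\label{thm:alg}
Given a dataset and an integer $C\ge1$, a deterministic algorithm outputs a list of $N^{O(C^2)}$ subspaces, using polynomial time for each. The list contains every nonzero subspace $L$ spanned by data points that satisfies $|\cX\setminus L|\le C\,\cP_1(L)$. In particular, if the problem is well-defined and $\Nout\le C\cP_1$, then $L_*$ is the $d$-subspace on the list that contains the most points.
\end{theorem}

Section~\ref{subsec:test} describes a test that removes outliers. Section~\ref{subsec:anchor} shows that a short guess makes this test effective, and Section~\ref{subsec:complete} bounds the total length of the guesses.

\subsection{The Zonotope Test}\label{subsec:test}

Fix a subspace as in the theorem, call it $L_*$, and let $\Iin$ index its points. If $C>N$ or $N<3$, we may list the spans of all subsets. We also always list $\Sp(\cX)$. We can thus assume that $N\ge3$, $C\le N$ and $\Nout\ge1$.

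Rescale each $x_i$ to a rational vector $u_i$ with $1/2\le\|u_i\|\le1$. For a set $I$ of indices, define the zonotope
\[
Z(I)=\Big\{\sum_{i\in I}\gamma_iu_i:|\gamma_i|\le1\Big\}.
\]
Its support function is $b\mapsto\sum_{i\in I}|\ip b{u_i}|$, and membership in it is a linear program. Put $\rho=\Nout/(6C)$, so that $1/(6N)\le\rho\le\cP_1/6$. Comparing support functions gives
\begin{equation}\label{eq:ball}
\{v\in L_*:\|v\|\le3\rho\}\subseteq Z(\Iin).
\end{equation}

For a vector $a\in\R^D$, which we call an \emph{anchor}, let
\[
\Filter(I,a)=\{i\in I:\ a+\rho u_i\in Z(I)\text{ and }a-\rho u_i\in Z(I)\}.
\]
Let $\Prune(I)$ be the result of applying $\Filter(\cdot,0)$ until the set stops changing. If $I\supseteq\Iin$, then pruning keeps every inlier, by~\eqref{eq:ball}.

Pruning can get stuck when there are many outliers. A vertex of the zonotope of the outliers would be an ideal anchor, since it keeps all inliers and removes all outliers. Such a vertex is a signed sum of all the outliers, which is too long to guess. We will replace it with much shorter sums.

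\subsection{Anchors with Short Descriptions}\label{subsec:anchor}

We need two auxiliary lemmas. The first limits the number of dimensions that outliers can occupy after pruning.

\begin{lemma}\label{lem:flat}
Let $W\subseteq\R^h$ have dimension $k$. If $\rho\|w\|_\infty\le\|w\|_1$ for all $w\in W$, then $\rho\sqrt k\le h$.
\end{lemma}

\begin{proof}
The columns of the orthogonal projection $\Pi$ onto $W$ lie in $W$. Hence $\rho k=\rho\sum_i\Pi_{ii}\le\sum_{i,j}|\Pi_{ij}|\le h\|\Pi\|_F=h\sqrt k$.
\end{proof}

The second shortens a sum while keeping a few of its coordinates exact.

\begin{lemma}\label{lem:sparse}
Let $z_1,\dots,z_h$ have norm at most one, let $Q$ be a linear map with $\dim\Sp(Qz_1,\dots,Qz_h)\le k$, and let $\beta>1$. There is $\alpha\in[0,\beta]^h$ with $\sum_i\alpha_i=h$, and with fewer than $2k+6$ entries in $(0,\beta)$, such that $e=\sum_i(\alpha_i-1)z_i$ satisfies $Qe=0$ and $\|e\|^2\le2(\beta-1)h$.
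\end{lemma}

\begin{proof}
Start at $\alpha=(1,\dots,1)$. We maintain $\sum_i\alpha_i=h$, $Qe=0$ and $\|e\|^2\le2(\|\alpha\|^2-h)$. Suppose that the set $E$ of entries in $(0,\beta)$ has $|E|\ge2k+6$. The vectors $\theta\in\R^E$ with
\[
\sum_i\theta_iQz_i=0,\qquad\sum_i\theta_i=0,\qquad\sum_i\theta_i\alpha_i=0,\qquad\sum_i\theta_i\ip{z_i}e=0
\]
form a space of dimension at least $|E|-k-3\ge|E|/2$. The sum of $\|\sum_i\theta_iz_i\|^2$ over an orthonormal basis of this space is at most $|E|$. Thus some unit vector $\theta$ in it has $\|\sum_i\theta_iz_i\|^2\le2$.

Move $\alpha$ along $\theta$ until another entry reaches $0$ or $\beta$. A step of length $\lambda$ raises $\|\alpha\|^2$ by $\lambda^2$ and $\|e\|^2$ by at most $2\lambda^2$, so the invariants are preserved. When the process ends, $\|\alpha\|^2\le\beta h$ gives the stated bound.
\end{proof}

We can now show that the cost of removing $m$ outliers is quadratic in $m/\rho$.

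\begin{lemma}\label{lem:anchor}
Suppose that $I\supsetneq\Iin$ and $\Filter(I,0)=I$. There are an integer $m\ge1$ and an anchor $a$ such that $\Filter(I,a)$ keeps every inlier and removes at least $m$ outliers. The anchor can be computed in polynomial time from the data, $\rho$, and a code of $O((m/\rho)^2\log N)$ bits.
\end{lemma}

\begin{proof}
Let $O=I\setminus\Iin$ and $W=\{(\ip b{u_i})_{i\in O}:b\in L_*^\perp\}$, and let $k=\dim W\ge1$. Since $\pm\rho u_i\in Z(I)$ for all $i\in I$, we have $\rho\|w\|_\infty\le\|w\|_1$ on $W$.

\emph{Choice of a normal vector.} Among the vectors $Q_{L_*}u_i$, $i\in O$, choose $k$ that span a parallelepiped of largest volume. By Cramer's rule, each $Q_{L_*}u_i$ has a coordinate vector $c_i\in[-1,1]^k$ in this basis. The elements of $W$ are then $w=(\ip\theta{c_i})_{i\in O}$, where $\theta\in\R^k$ lists the values of $w$ at the basis indices.

Let $H=\{i\in O:\|c_i\|_\infty\ge1/N\}$, which contains the basis indices. For $w\in W$,
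\[
\sum_{i\in O\setminus H}|w_i|\le\|\theta\|_1\le\sum_{i\in H}|w_i|.
\]
Applying Lemma~\ref{lem:flat} with $\rho/2$ to the restriction of $W$ to $H$ gives $|H|\ge\rho\sqrt k/2$. If $\theta$ is uniform in $[-1,1]^k$, then $\Pr[|w_i|<N^{-4}]\le N^{-3}$ for each $i\in H$. We can therefore fix $w\in W$, given by some $b\in L_*^\perp$, such that $\|w\|_1\le N^2$ and $|w_i|\ge N^{-4}$ on $H$.

\emph{Choice of a scale.} Let $T_j=\{i\in O:|w_i|\ge N^{-4j}\}$, and let $j\ge1$ be the first index with $|T_{j+1}|\le2|T_j|$. Put $m=|T_j|$ and $T=T_{j+1}$. Then $m\ge2^{j-1}|H|\ge2^{j-2}\rho\sqrt k$. Consequently,
\begin{equation}\label{eq:cost}
j\le N,\qquad m/\rho\ge1/2,\qquad kj\le4(m/\rho)^2.
\end{equation}

\emph{The anchor.} Apply Lemma~\ref{lem:sparse} to $z_i=\mathrm{sign}(w_i)u_i$, $i\in T$, with $Q=Q_{L_*}$ and $\beta=1+\rho^2/(2|T|)$. We obtain
\[
a_0=\sum_{i\in T}\alpha_iz_i=\sum_{i\in T}z_i+e,\qquad e\in L_*,\quad\|e\|\le\rho.
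\]
Let $\eta=N^{-4j-8}$. Round each $\alpha_i\in(0,\beta)$ down to a multiple of $\eta\rho/N$, leave the other entries unchanged, and call the result $\alpha'$. The anchor is $a=(1-\eta)\sum_i\alpha_i'z_i$. Since $\|\alpha'-\alpha\|_1\le\eta\rho$ and $\pm\rho z_i\in Z(I)$,
\begin{equation}\label{eq:round}
a\in(1-\eta)a_0+\eta Z(I).
\end{equation}

The code lists $j$, $|T|$, the signed indices with $\alpha_i=\beta$, and the signed indices and values of the rounded entries. At most $|T|/\beta\le8(m/\rho)^2$ entries equal $\beta$. Each of the fewer than $2k+6$ rounded entries takes $O(j\log N)$ bits. By~\eqref{eq:cost}, the code has the stated length.

\emph{Inliers are kept.} Let $i\in\Iin$. The vectors $e\pm\rho u_i/(1-\eta)$ lie in $L_*$ and have norm at most $3\rho$. By~\eqref{eq:ball},
\[
a_0\pm\rho u_i/(1-\eta)\in Z(T)+Z(\Iin)\subseteq Z(I).
\]
Together with~\eqref{eq:round} and convexity, this gives $a\pm\rho u_i\in Z(I)$.

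\emph{The outliers in $T_j$ are removed.} The maximum of $\ip b\cdot$ on $Z(I)$ is $\|w\|_1$. Moreover, $\ip b{a_0}=\sum_{i\in T}|w_i|\ge\|w\|_1-N^{-4j-3}$. For $i\in T_j$,~\eqref{eq:round} yields
\[
\ip b{a+\rho z_i}-\|w\|_1\ge\rho N^{-4j}-N^{-4j-3}-2\eta N^2=N^{-4j}\big(\rho-N^{-3}-2N^{-6}\big).
\]
This is positive because $\rho\ge1/(6N)$ and $N\ge3$. Hence $a+\rho z_i\notin Z(I)$.
\end{proof}

\subsection{Complete Guarantee for Zonotope Filtering}\label{subsec:complete}

Algorithm~\ref{alg:zf} tries all short sequences of codes. We take the codes to be self-delimiting, reject those with $j>N$, and let $c_0$ be a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{Zonotope filtering}\label{alg:zf}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $\cX$, integer $C$ with $1\le C\le N$
\STATE $\mathcal L\gets\{\Sp(\cX)\}$
\FOR{each $\rho\in\{\frac1{6C},\frac2{6C},\dots,\frac N{6C}\}$ and each sequence of codes of total length at most $c_0C^2\log N$}
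\STATE $I\gets\Prune(\{1,\dots,N\})$
\FOR{each anchor $a$ encoded in the sequence}
\STATE $I\gets\Prune(\Filter(I,a))$
\ENDFOR
\STATE add $\Sp(x_i:i\in I)$ to $\mathcal L$
\ENDFOR
\STATE \textbf{return} $\mathcal L$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The outer loop has $N^{O(C^2)}$ iterations, and each solves polynomially many linear programs of polynomial size. Consider $\rho=\Nout/(6C)$. While the pruned set contains an outlier, Lemma~\ref{lem:anchor} supplies a next anchor. No inlier is ever lost, so this process ends at $I=\Iin$. If $m_1,m_2,\dots$ are the integers given by the lemma, then $\sum_im_i\le\Nout$. The total length of the codes is therefore at most a constant times
\[
\sum_i(m_i/\rho)^2\log N\le(\Nout/\rho)^2\log N=36C^2\log N.
\]
The algorithm tries this sequence and adds $L_*$ to the list.
\end{proof}

\section{Comparison of the Theoretical Results}\label{sec:compare}

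The two theorems meet at the same exponent for every $p$.

\begin{corollary}[Computational threshold]\label{cor:main}
Fix $0<p\le2$ and let $\beta_p=\max(1,1/p)$.
\begin{enumerate}
\item For every fixed $c>0$, all well-defined instances with $\SNR\ge c\,\pi_p^{-\beta_p}$ can be solved in deterministic polynomial time.
\item For every fixed $0<\delta<\beta_p$, no randomized quasi-polynomial time algorithm solves all well-defined instances with $\SNR\ge\pi_p^{-\beta_p+\delta}$, unless $\mathrm{NP}\subseteq\mathrm{RQP}$.
\end{enumerate}
In particular, if $\mathrm{NP}\not\subseteq\mathrm{RQP}$, the instances with $\Nout<\cP_p$ can be solved in polynomial time if and only if $p\ge1$.
\end{corollary}

\begin{proof}
We have $\pi_1\ge\pi_p^{\beta_p}$, by monotonicity for $p\ge1$ and by Jensen's inequality for $p<1$. The first hypothesis thus gives $\Nout\le\cP_1/c$, and Theorem~\ref{thm:alg} applies.

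The instances in~\eqref{eq:hard} have $1/\pi_p\le N^{1/\beta_p+\gamma}$ and $\SNR\ge N^{1-\gamma}-1$. Choose $\gamma$ so small that $(1/\beta_p+\gamma)(\beta_p-\delta)<1-\gamma$. All sufficiently large instances then satisfy the second hypothesis, and Theorem~\ref{thm:hard} applies. For $p<1$ and $\gamma<(1-p)/2$, they also satisfy $\Nout<\cP_p$.
\end{proof}

Table~\ref{tab:compare} places these bounds beside those of~\cite{ML}. For $p=2$, the corollary replaces the constant $\sqrt3$ of SGGD by any positive constant, and it shows that the exponent of $\pi_2$ is optimal even among well-defined instances. The larger gain comes from using $\pi_1$. For inliers that are spread like the uniform distribution on the sphere of $L_*$, $\pi_2$ has order $1/d$, while $\pi_1$ has order $1/\sqrt d$. On any well-defined instance with $\pi_1$ of this order, zonotope filtering takes time $N^{O(1+d/\SNR^2)}$. The exponent of RANSAC is of order $d/\SNR$.

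\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|p{6.4cm}|}\hline
\textbf{Method}&\textbf{SNR bound}&\textbf{Comments}\\\hline\hline
SGGD~\cite{ML}&$\sqrt3\,d\kappa_d\ \ (\ge\sqrt3/\pi_2)$&\emph{Upsides:} Fast and stable to small noise.\newline\emph{Downsides:} The bound is always above $d$.\\\hline
RANSAC~\cite{ML}&$cd/\log d$, any $c>0$&\emph{Upsides:} No dependence on conditioning.\newline\emph{Downsides:} Needs general position inliers.\\\hline
$\ell_p$ estimator, $p<1$&$1/\pi_p$&\emph{Upsides:} Attains the information-theoretic bound.\newline\emph{Downsides:} No efficient method matches it (Theorem~\ref{thm:hard}).\\\hline
Zonotope filtering&$c/\pi_1$, any $c>0$&\emph{Upsides:} Deterministic, with the optimal exponent for every $p$.\newline\emph{Downsides:} Time $N^{O(1+1/c^2)}$, no noise analysis.\\\hline
\end{tabular}
\caption{SNR bounds for exact recovery on well-defined instances with adversarial outliers.}\label{tab:compare}
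\end{table}

\section{Conclusion}\label{sec:conclusion}

We have interpolated between the two permeance statistics of~\cite{ML} and located the point at which efficient recovery becomes impossible. The breakdown point of spherical least absolute deviations can be passed by any constant factor in polynomial time. Assuming $\mathrm{NP}\not\subseteq\mathrm{RQP}$, the breakdown point of the spherical $\ell_p$ estimator cannot be reached efficiently for any $p<1$.

Several questions remain. Our algorithm is polynomial when $\Nout/\cP_1$ is bounded, while our hard instances only guarantee that this ratio is $N^{o(1)}$. We do not know whether the running time $N^{O(C^2)}$ is optimal in between. It would also be desirable to weaken the complexity assumption to $\mathrm{NP}\ne\mathrm{RP}$, perhaps by combining Lemma~\ref{lem:glue} with the polynomial-size construction of~\cite{HS}. Finally, all of our results concern noiseless data, and we leave a noise analysis of the zonotope test to future work.

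\end{document}
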